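# A Short Proof of the Restricted Isometry Property for Gaussian Block Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In compressive sensing, the Restricted Isometry Property (RIP) is a standard sufficient condition for stable recovery of sparse signals. Yap, Eftekhari, Wakin, and Rozell showed that a block diagonal matrix with independent Gaussian blocks has this property once its number of rows passes a threshold governed by the coherence of the sparsity basis. Their proof and its later refinement rely on chaining theorems for suprema of random processes. We give a short proof that needs only the chi-square moment generating function, the bounded differences inequality, and a union bound. Its key step writes the distortion of a sparse signal exactly as a signed average of the distortions of finitely many test vectors, leaving no approximation error to control. The proof also improves the threshold. For $J$ independent Gaussian blocks of equal size, a fixed orthonormal basis of capped coherence $\tilde\mu_U$, dimension $\tilde N\ge2$, and sparsity $S\ge2$, it shows that $O(\delta^{-2}S\tilde\mu_U^2\log S\,\log(2J)\log\tilde N)$ rows give conditioning $\delta\in(0,1]$ with probability at least $1-\tilde N^{-1}$.

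***Index Terms*—** Compressive Sensing, Block Diagonal Matrices, Restricted Isometry Property, Maurey's Empirical Method

## I. INTRODUCTION

A measurement matrix with the Restricted Isometry Property (RIP) nearly preserves the length of every sparse vector. For dense Gaussian matrices the RIP has a simple proof: apply a concentration inequality to each point of a finite net and take a union bound [4]. For structured random matrices, the proofs are usually much harder.

This paper concerns matrices that measure a signal one piece at a time, as happens in a sensor network or in frame-by-frame video acquisition. Fix positive integers $J,M,N$, and put $\tilde M=JM$ and $\tilde N=JN$. Split $x\in\mathbb C^{\tilde N}$ into blocks $x_1,\dots,x_J\in\mathbb C^N$, and measure it by

$$
\Phi x=\begin{bmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_J\end{bmatrix}\begin{bmatrix}x_1\\\vdots\\x_J\end{bmatrix},\qquad \Phi_j\in\mathbb R^{M\times N}. \tag{1}
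$$

We call $\Phi$ a Gaussian *Distinct Block Diagonal* (DBD) matrix if all entries of all the $\Phi_j$ are independent normal variables with mean zero and variance $1/M$.

Yap, Eftekhari, Wakin, and Rozell [1] proved that such a matrix satisfies the RIP in any fixed basis, with a number of rows that depends on the coherence of the basis. Our contribution is a proof of their theorem, with fewer logarithmic factors, by concentration and a union bound alone. What makes this possible is that the test vectors need not approximate a signal accurately. It is enough that they reproduce its distortion on average.

## II. BACKGROUND AND RELATED WORK

### A. The RIP

A vector is $S$-sparse if it has at most $S$ nonzero entries. Logarithms are natural unless a base is shown.

**Definition II.1.** A matrix $A$ satisfies RIP-$(S,\delta)$ if $(1-\delta)\|\alpha\|_2^2\le\|A\alpha\|_2^2\le(1+\delta)\|\alpha\|_2^2$ for every complex $S$-sparse vector $\alpha$.

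RIP-$(2S,\delta)$ with $\delta<\sqrt2-1$ guarantees stable recovery of $S$-sparse vectors by $\ell_1$-minimization [3].

Let $U\in\mathbb C^{\tilde N\times\tilde N}$ be unitary, with columns $u_q$. Define the signal set and the *distortion* by

$$
\Sigma=\{U\alpha:\ \alpha\text{ is $S$-sparse},\ \|\alpha\|_2\le1\},\qquad Q(v)=\|\Phi v\|_2^2-\|v\|_2^2 .
$$

By homogeneity, $\Phi U$ satisfies RIP-$(S,\delta)$ if and only if $|Q(x)|\le\delta$ for all $x\in\Sigma$.

### B. Coherence

As in [1], the coherence of $U$ and its capped version are

$$
\mu_U=\sqrt{\tilde N}\max_{p,q}|U_{p,q}|,\qquad \tilde\mu_U=\min\{\sqrt J,\mu_U\}.
$$

Write $\|v\|_B=\max_j\|v_j\|_2$ for the largest block norm of $v$. Each column of $U$ is a unit vector, and each of its blocks has $N$ entries. Hence

$$
\|u_q\|_B^2\le\min\{1,N\mu_U^2/\tilde N\}=\tilde\mu_U^2/J. \tag{2}
$$

Coherence enters the proof only through (2).

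### C. Related Work

The proof in [1] combines symmetrization, a truncation argument, a tail inequality in Banach spaces, and a lemma of Rudelson and Vershynin [5]. That lemma in turn needs Dudley's entropy integral and two covering estimates. Eftekhari, Yap, Rozell, and Wakin [2] later lowered the logarithmic factor to $\log^2S\log^2\tilde N$ and allowed sub-Gaussian entries. Their route, also taken in [7] for group sparsity, is the simplest earlier one that we know. It passes through the theorem of Krahmer, Mendelson, and Rauhut [6], whose proof uses decoupling and generic chaining, and it then requires covering estimates to evaluate an entropy integral. None of these results is used here.

The closest arguments to ours concern a different model, in which rows are sampled from a bounded unitary matrix. Following Bourgain [8], Haviv and Regev [9] group coordinates by magnitude using approximations from Maurey's empirical method [12]. We borrow their grouping rule and the way they count the groups. Their simpler analysis approximates each group to relative accuracy $\delta$ and needs a number of rows growing like $\delta^{-4}$. To approach $\delta^{-2}$, they add a telescoping sum over a second family of scales. Their bound was refined in [10] by generic chaining, and at fixed $\delta$ in [11] by an entropy potential.

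Our new step is the exact identity (9) below, which removes the need for both accurate approximation and telescoping. It rests on the classical device of cancelling a bias by comparing two sample sizes, known as Richardson extrapolation or the jackknife [13]. Random rounding that preserves a quadratic form in expectation was used in another setting by Bilu and Linial [14].

## III. RIP FOR DBD MATRICES

We prove the following statement in Section IV.

**Theorem III.1.** *There is a universal constant $C$ with the following property. Let $\tilde N,S\ge2$, let $\Phi$ be a Gaussian DBD matrix as in (1), and let $U$ be a fixed unitary matrix. Let $0<\delta\le1$ and $0<\eta<1$. If*

$$
\tilde M\ge C\delta^{-2}S\tilde\mu_U^2\Big(\log S\,\log(2J)\log\tilde N+\log\frac1\eta\Big), \tag{3}
$$

*then $\Phi U$ satisfies RIP-$(S,\delta)$ with probability at least $1-\eta$.*

The main theorem of [1] assumes $\tilde N,S>2$ and

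$$
\tilde M\ge C'\delta^{-2}S\tilde\mu_U^2\log^2S\,\log^4\tilde N,
$$

and asserts the RIP with probability at least $1-8\tilde N^{-1}$. To recover it, take $\eta=\tilde N^{-1}$. Since $J\le\tilde N$ and $\log S,\log\tilde N\ge1$, the bracket in (3) is at most $3\log S\log^2\tilde N$. Thus the theorem of [1] holds with $C'=3C$, with a factor $\log S\log^2\tilde N$ to spare. Taking $\eta=\exp(-\log^2S\log^2\tilde N)$ instead recovers the Gaussian case of [2, Theorem 1].

For the Fourier basis $\tilde\mu_U=1$, so the number of rows is linear in $S$ up to logarithms. For the canonical basis $\tilde\mu_U^2=J$. As observed in [1], the factor $J$ is then unavoidable, because a sparse signal may lie within one block.

## IV. PROOF OF THEOREM III.1

We sort the blocks of a signal by size and replace each group by a random average of scaled columns of $U$. Groups of large blocks concentrate poorly, but they need few columns and so produce few test vectors. Groups of small blocks produce more test vectors, but they concentrate better. The two effects balance in the union bound.

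### A. Preliminary Lemmas

The first lemma is the usual tail bound for a weighted chi-square sum; compare [15] and, for DBD matrices, [16].

**Lemma IV.1.** *Fix $v\in\mathbb C^{\tilde N}$, $0<\varepsilon\le1/2$, and $t>0$. With probability at least $1-2e^{-t}$,*

$$
|Q(v)|\le\varepsilon\|v\|_2^2+\frac{2t}{\varepsilon M}\|v\|_B^2. \tag{4}
$$

*Proof.* Assume $v\ne0$. A row $\phi$ of $\Phi_j$ contributes $\phi\,\mathrm{Re}(v_jv_j^H)\,\phi^T$ to $\|\Phi v\|_2^2$. The matrix $\mathrm{Re}(v_jv_j^H)$ is positive semidefinite with trace $\|v_j\|_2^2$. Diagonalizing it gives $Q(v)=\sum_iw_i(g_i^2-1)$, where the $g_i$ are independent standard normals and

$$
\sum_iw_i=\|v\|_2^2,\qquad 0\le w_i\le w:=\|v\|_B^2/M.
$$

For $|s|\le1/4$ we have $\mathbb Ee^{s(g_i^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. With $\lambda=\varepsilon/(2w)$, it follows that

$$
\mathbb Ee^{\pm\lambda Q(v)}\le e^{2\lambda^2w\|v\|_2^2}=e^{\lambda\varepsilon\|v\|_2^2}.
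$$

By Markov's inequality, each of $\pm Q(v)$ exceeds $\varepsilon\|v\|_2^2+t/\lambda$ with probability at most $e^{-t}$. ∎

The second lemma is Maurey's method with a bias correction. Call the $4\tilde N$ vectors $\sqrt{2S}\,\omega u_q$, with $\omega\in\{\pm1,\pm i\}$, *atoms*. Set

$$
\rho^2=2S\tilde\mu_U^2/J,\qquad L=\lceil6+4\log J\rceil .
$$

Every atom $z$ has $\|z\|_2^2=2S$ and, by (2), $\|z\|_B\le\rho$.

If $x=U\alpha\in\Sigma$, then $\sum_q(|\mathrm{Re}\,\alpha_q|+|\mathrm{Im}\,\alpha_q|)\le\sqrt{2S}$ by Cauchy–Schwarz. The set of atoms is symmetric, so $x$ lies in its convex hull. For each $x\in\Sigma$, we may therefore fix a random atom $Z$ with mean $x$. Let $X^{(k)}$ be the average of $kL$ independent copies of $Z$. From now on, $\mathbb E$ refers only to this auxiliary sampling, never to $\Phi$.

We use the bounded differences inequality [17]: if a function of $m$ independent variables changes by at most $b$ when any one variable is changed, then it exceeds its mean by more than $r>0$ with probability at most $\exp(-2r^2/(mb^2))$.

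**Lemma IV.2.** *For every $x\in\Sigma$, every integer $k\ge1$, and every Hermitian form $f(v)=v^HAv$,*

$$
f(x)=2\,\mathbb Ef(X^{(2k)})-\mathbb Ef(X^{(k)}). \tag{5}
$$

*Moreover,*

$$
\mathbb E\|X^{(k)}-x\|_2^2\le S/k,\qquad \mathbb E\|X^{(k)}-x\|_B^2\le\rho^2/k. \tag{6}
$$

*Proof.* Put $m=kL$. The copies of $Z-x$ are independent and centered, so

$$
\mathbb Ef(X^{(k)})-f(x)=\mathbb Ef(X^{(k)}-x)=\frac{\mathbb Ef(Z)-f(x)}{m}.
$$

Doubling $k$ halves the right side, which proves (5). Taking $f(v)=\|v\|_2^2$ gives the first bound in (6), since $L\ge2$.

Taking $f(v)=\|v_j\|_2^2$ shows that $D_j=\|X_j^{(k)}-x_j\|_2$ has mean at most $\rho/\sqrt m$. Changing one sample changes $D_j$ by at most $2\rho/m$. Hence, for $s>0$, we have $D_j>(1+\sqrt{2s})\rho/\sqrt m$ with probability at most $e^{-s}$. Since $(1+\sqrt{2s})^2\le2+4s$, a union bound with $s=\log J+u$ gives

$$
\mathbb P\Big\{\max_jD_j^2>(2+4\log J+4u)\frac{\rho^2}{m}\Big\}\le e^{-u}\qquad(u>0).
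$$

Integrating yields $\mathbb E\max_jD_j^2\le(6+4\log J)\rho^2/m\le\rho^2/k$. ∎

### B. Partitioning the Blocks

Let $K$ be the power of two with $S\le K<2S$. Below, $k$ ranges over the *levels* $1,2,4,\dots,K$.

**Lemma IV.3.** *To each $x\in\Sigma$ one can assign, without reference to $\Phi$, a partition of $\{1,\dots,J\}$ into possibly empty sets $I_1,I_2,I_4,\dots,I_K$ with the following properties. Let $P_k$ be the projection that keeps the blocks in $I_k$ and zeroes the others. As $x$ varies, $P_k$ takes at most $(4\tilde N)^{2kL}$ values. For each $x$ and each $c\in\{1,2\}$,*

$$
\mathbb E\|P_kX^{(ck)}\|_B^2\le\frac{36\rho^2}{k},\qquad \sum_k\mathbb E\|P_kX^{(ck)}\|_2^2\le3. \tag{7}
$$

*Proof.* Put $r_k=\rho/\sqrt k$. By (6), some value $z^{(k)}$ of $X^{(k)}$ satisfies $\|z^{(k)}-x\|_B\le r_k$; fix one for each level. Assign block $j$ to the first level $k<K$ at which $\|z_j^{(k)}\|_2\ge2r_k$, and to level $K$ if there is none.

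The set $I_k$ is determined by $z^{(1)},z^{(2)},\dots,z^{(k)}$. These are specified by $(1+2+4+\dots+k)L<2kL$ atoms, which proves the count.

For $j\in I_k$, the triangle inequality gives

$$
\|x_j\|_2\le5r_k,\qquad\text{and}\qquad\|x_j\|_2\ge r_k\ \text{ if }k<K. \tag{8}
$$

The lower bound holds because block $j$ passed the test at level $k$. If $k>1$, it failed the test at level $k/2$, so $\|x_j\|_2\le3r_{k/2}\le5r_k$. If $k=1$, then $\|x_j\|_2\le\rho=r_1$ because $x$ is a convex combination of atoms.

By (6), (8), and the triangle inequality in $L^2$, we have $(\mathbb E\|P_kX^{(ck)}\|_B^2)^{1/2}\le5r_k+r_k$. This is the first bound in (7). For the second, write

$$
\mathbb E\|P_kX^{(ck)}\|_2^2=\|P_kx\|_2^2+\mathbb E\|P_k(X^{(ck)}-x)\|_2^2.
$$

For $k<K$, the last term is at most $|I_k|r_k^2\le\|P_kx\|_2^2$, by (6) and (8). For $k=K$, it is at most $S/K\le1$, by (6). Summing over the levels gives at most $2\|x\|_2^2+1\le3$. ∎

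### C. Union Bound

Since $\Phi$ is block diagonal, $Q(x)=\sum_kQ(P_kx)$. Applying (5) to each form $v\mapsto Q(P_kv)$ gives, for every realization of $\Phi$ and every $x\in\Sigma$,

$$
Q(x)=\sum_k\Big(2\,\mathbb EQ(P_kX^{(2k)})-\mathbb EQ(P_kX^{(k)})\Big). \tag{9}
$$

Let $\mathcal F_k$ be the set of all values of $P_kX^{(k)}$ and $P_kX^{(2k)}$ as $x$ ranges over $\Sigma$. This set does not depend on $\Phi$. An average of $kL$ atoms is also an average of $2kL$ atoms, by repetition. Hence Lemma IV.3 gives $|\mathcal F_k|\le(4\tilde N)^{4kL}$.

Apply Lemma IV.1 to every $v\in\mathcal F_k$, with

$$
\varepsilon=\delta/18,\qquad t=t_k:=5kL\log(4\tilde N)+\log(1/\eta).
$$

The probability that (4) fails for some level $k$ and some $v\in\mathcal F_k$ is at most

$$
\sum_k2|\mathcal F_k|e^{-t_k}\le2\eta\sum_k(4\tilde N)^{-kL}\le\eta.
$$

Fix a realization of $\Phi$ with no such failure, and let $x\in\Sigma$ be arbitrary. Insert (4) into (9) and use (7). Since $\rho^2/M=2S\tilde\mu_U^2/\tilde M$, we obtain

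$$
|Q(x)|\le3\Big(3\varepsilon+\frac{72\rho^2}{\varepsilon M}\sum_k\frac{t_k}{k}\Big)=\frac\delta2+\frac{7776\,S\tilde\mu_U^2}{\delta\tilde M}\sum_k\frac{t_k}{k}. \tag{10}
$$

There are at most $2+\log_2S$ levels, so

$$
\sum_k\frac{t_k}{k}\le5L(2+\log_2S)\log(4\tilde N)+2\log\frac1\eta .
$$

Because $S,\tilde N\ge2$ and $L\le11\log(2J)$, this is at most a universal multiple of the bracket in (3). For a large enough universal $C$, the last term in (10) is therefore at most $\delta/2$. Thus $|Q(x)|\le\delta$ for all $x\in\Sigma$, which proves Theorem III.1. ∎

## V. SUMMARY AND FUTURE WORK

We have proved the RIP for Gaussian DBD matrices by applying one chi-square bound to finitely many test vectors. The identity (9) carries that bound to every sparse signal with no discretization error. The three logarithms in (3) come from the number of levels, the maximum over the $J$ blocks, and the number of atoms.

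We do not claim that these logarithms are all necessary. In view of the bound in [11] for subsampled Fourier matrices, it is natural to ask whether the factor $\log(2J)$ can be removed. Also, the law of $\Phi$ enters only through Lemma IV.1, so it would be worthwhile to try the same argument on other ensembles now treated by [6], such as repeated block diagonal and partial circulant matrices.
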